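# Termination of the layers in set-based MPC: sampled integrator chains and plants of high relative degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based predictive control covers the maximal domain of attraction with layers, built from the sets of states that can be brought to rest in a given number of steps. This paper asks when finitely many layers cover it exactly. The question is settled for a chain of $n$ integrators under zero-order hold with period $h$, constrained only by $|u|\le\bar u$ and, at the sampling instants, $|y|\le\bar y$. Finitely many layers always suffice for $n\le2$, and never for $n\ge4$. For $n=3$ they fail exactly when $24\bar y/(\bar uh^3)$ belongs to $[(\ell-1)^2(\ell+2),\ell^3]$ or equals $2\ell^3(\ell+2)/(2\ell+1)$ for some integer $\ell\ge1$. They also fail for every controllable single-input single-output plant of relative degree at least four without imaginary-axis zeros, once the output bound is tight enough and the sampling fast enough.

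## 1. Introduction

Anderson, D'Jorge, González, Ferramosca and Actis [1] enlarge the domain of attraction of a short-horizon Model Predictive Control (MPC) scheme by means of layers. These are the differences between controllable sets to the whole equilibrium set. They are computed off-line, so only finitely many can be stored. Remark 3.1 of [1] observes that finitely many suffice up to a tolerance. In both case studies of [1], a double integrator and a quadrotor, the maximal domain is reported to be reached with seven sets.

It is natural to ask when the tolerance can be dropped. If the target is a single setpoint, an obvious obstruction is an equilibrium that a saturated actuator cannot leave. The target of [1] contains all equilibria, which removes this obstruction. One might therefore expect the layers to terminate for integrator models.

The closest general result is due to Schulze Darup and Mönnigmann [2] (see also [3]): the null-controllable set is dense in the maximal control invariant set. It does not decide whether the two sets coincide. In continuous time, the equality cases of the Landau–Kolmogorov inequalities show that an Euler spline is a rigid oscillation between two walls [4, 5, 6]. In general its switching times miss the sampling grid, and we shall see that sampling can destroy the rigidity. Unstable sampling zeros [7] explain certain oscillations that touch a wall at every sample. The chattering of time-optimal controls for integrator chains [8] concerns transfers that do end in finite time.

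In this work we prove two results.

* Theorem 3.6 classifies all sampled integrator chains with symmetric bounds on position and input, for every sampling period. At order three the answer depends on a resonance with the sampling grid.
* Theorem 3.10 proves non-termination for every controllable single-input single-output plant of relative degree at least four without imaginary-axis zeros, under a tight output bound and fast sampling. Stable minimum-phase plants are included.

In each non-terminating case there is a state that can be kept within the constraints forever but can never be brought to rest. The proofs borrow zero counting and eigensplines from spline theory [5, 6, 9], and the zigzag theorem from [10].

Section 1.1 fixes the notation and Section 2 states the problem. Chains are treated in Sections 3.1 and 3.2, and general plants in Sections 3.3 and 3.4. Section 4 applies the results to the quadrotor of [1], and Section 5 concludes.

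### 1.1. Notation

The unit vectors are $\mathbf e_j$, and vector inequalities are componentwise. The outer normal cone of a convex set $P$ at $x$ is $N_P(x)$. For a finite sequence $v$, $\operatorname{var}(v)$ is the largest number of sign changes obtainable by assigning signs to its zero entries. The B-spline of degree $r-1$ with knots $0,\dots,r$ and unit integral is $Q_r$. A *cell* is the interval between two consecutive sampling instants.

## 2. Problem statement and preliminaries

Consider
$$x(t+1)=Ax(t)+Bu_t,\qquad x(t)\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U. \tag{2.1}$$
Let $C_k$ be the set of states from which the constraints can be met for $k$ steps, with $C_0=\mathcal X$. Put $C_\infty=\bigcap_kC_k$.

**Assumption 2.1.** *The pair $(A,B)$ is controllable. The sets $\mathcal X$ and $\mathcal U$ are closed convex neighborhoods of the origin, and $\mathcal U$ and $C_\infty$ are bounded.*

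Then $C_\infty$ is the maximal control invariant set. Let $\mathcal X_s$ be the set of admissible equilibrium states. Let $S_k$ and $S_k^0$ be the sets of states that can be steered admissibly in $k$ steps to $\mathcal X_s$ and to the origin, respectively. These sets are closed and increase with $k$. Their unions satisfy $S^0_\infty\subseteq S_\infty\subseteq C_\infty$. For a horizon $N$, the layers of [1] are $S_{(k+1)N}\setminus S_{kN}$.

**Definition 2.2 (Termination).** *The layers terminate if $S_k=S_\infty$ for some $k$. This property does not depend on $N$.*

**Definition 2.3 (Trapped state).** *A state is trapped if it belongs to $C_\infty\setminus S_\infty$.*

Part (i) of the next lemma is known [2, 3]. We include its short proof.

**Lemma 2.4.** *Under Assumption 2.1:*

(i) *There is $\delta\in(0,1)$ such that $(1-(1-\delta)^j)C_\infty\subseteq S^0_{jn}$ for all $j$.*

(ii) *If a trapped state exists, then $S_\infty$ is not closed and the layers do not terminate.*

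(iii) *If $\mathcal X,\mathcal U$ are polyhedra and $x\in S_k^0$, then every point of $C_k$ close enough to $x$ lies in $S^0_{k+n}$.*

*Proof.* The set $S_n^0$ is a neighborhood of the origin, so it contains some $\delta C_\infty$. Put $\theta_j=1-(1-\delta)^j$. For $x\in C_\infty$, the point $\theta_{j+1}x=\theta_jx+(1-\theta_j)\delta x$ can be steered into $\theta_jC_\infty$ in $n$ steps, by convexity. This gives (i) by induction, and (ii) follows.

For (iii), Hoffman's bound [11] gives each nearby point of $C_k$ an admissible input sequence close to the one steering $x$ to the origin. Its final state lies in $S_n^0$. ∎

### 2.1. Sampled chains of integrators

Consider $y^{(n)}=u$ under zero-order hold with period $h$, with $|u|\le\bar u$ and $|y|\le\bar y$ at the sampling instants. After scaling, $h=1$ and
$$\mathcal U=[-1,1],\qquad \mathcal X=\{x:|x_1|\le M\},\qquad M=\frac{\bar y}{\bar uh^n}>0. \tag{2.2}$$
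The inputs and $n$ consecutive samples determine the state. Thus $C_{n-1}$ is bounded and Assumption 2.1 holds. Intersecting $\mathcal X$ with a box containing $C_\infty$ makes it compact, as in [1], and changes none of the $S_k$.

We identify a trajectory with a function $f\in C^{n-1}$ whose $n$-th derivative is constant on each cell. Its state is $x_f=(f,f',\dots,f^{(n-1)})$. Negation and the reflections $f\mapsto f(k-\cdot)$, $k\in\mathbb Z$, preserve admissibility. Reflection acts on states by $R=\operatorname{diag}(1,-1,1,\dots)$.

**Lemma 2.5.** *For (2.2), $S_\infty=S^0_\infty$ and the trapped states form a compact set. The layers terminate if and only if this set is empty.*

*Proof.* Here $\mathcal X_s=[-M,M]\mathbf e_1$. For small $\varepsilon>0$, the trajectory $M-\varepsilon\int_0^sQ_n$ is admissible and joins $M\mathbf e_1$ to $(M-\varepsilon)\mathbf e_1$. By symmetry and Lemma 2.4(i), $\mathcal X_s\subseteq S^0_\infty$, so $S_\infty=S_\infty^0$.

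By Lemma 2.4(iii), each point of $S_\infty$ has a neighborhood in $C_\infty$ contained in some $S_k$. Hence the trapped set is compact. If it is empty, compactness gives $C_\infty=S_k$ for some $k$. The converse is Lemma 2.4(ii). ∎

## 3. Termination of the layers

### 3.1. Integrator chains: preliminaries

For orders $n\ge4$ we use the following theorem of Chalendar, Fricain, Popov, Timotin and Troitsky [10]:

*Every $d$-dimensional subspace of $\mathbb R^D$ contains a vector $v$ with $\|v\|_\infty=1$ and $v_{j_i}=(-1)^i$ for some $j_1<\dots<j_d$.*

**Lemma 3.1 (States that are slow to stop).** *Let $n\ge4$ and $T\ge n$. Some state in $C_T$ belongs to no $S_k^0$ with $k\le T/2$.*

*Proof.* **Step 1: an oscillating trajectory.** The trajectories on $[0,T]$ form a space of dimension $T+n$. Embed it in $\mathbb R^{2T+1}$ by
$$f\mapsto\big(u_0,-u_1,\dots,(-1)^{T-1}u_{T-1},\ f(0)/M,\dots,f(T)/M\big).$$
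The zigzag theorem gives an admissible $y$ and $T+n$ selected coordinates. Call the selected times *contacts* and the unselected cells *free*. If there are $m$ free cells, there are $m+n$ contacts.

Let $a(t)$ and $b(t)$ count the contacts and the free cells in $[0,t]$, and put $\pi(t)=(-1)^{b(t)+1}$. Then $y^{(n)}=\pi(j)$ on each non-free cell $(j,j+1)$, and $y(t)=(-1)^{T-m+a(t)}M$ at each contact.

Choose $c\in\{n,n+1\}$ with $c\equiv T-m+1\pmod 2$, and set
$$\lambda(t)=c+b(t)-a(t).$$
Then $\lambda(0)\ge3$ and $\lambda(T)\le1$. Let $t^*$ be the first integer with $\lambda(t^*)\le1$. It is a contact, $\lambda(t^*)=1$, and the choice of $c$ gives
$$y(t^*)\pi(t^*)=-M. \tag{3.1}$$

**Step 2: counting zeros.** Say that a trajectory $f$ on $[0,t^*]$ *conforms* if

* $f(t)y(t)\ge0$ at the contacts, and $f(t^*)\ne0$;
* $\pi(j)f^{(n)}\ge0$ on each non-free cell $(j,j+1)$.

Put $V(t)=\operatorname{var}(x_f(t),\pi(t))$. We claim that every conforming $f$ satisfies
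$$x_f(0)\ne0\qquad\text{and}\qquad V(t^*)=1. \tag{3.2}$$

Suppose that $x_f\ne0$ at all integers in $[j_0,t^*]$. Then $f$ is a nonzero polynomial on each cell there, and its zeros at integers have the same multiplicity from both sides. The Budan–Fourier theorem bounds the number of zeros in $[j,j+1)$, with multiplicity, by
$$V(j)-V(j+1)+b(j+1)-b(j).$$
Indeed, if the polynomial has degree $d$, then $\operatorname{var}(f,\dots,f^{(d)})$ at a point is the usual sign count just to its left. On a non-free cell, the remaining entries contribute the same amount at both ends. On a free cell, one of $\pi(j),\pi(j+1)$ is compatible with $f^{(n)}$, and changing the last entry costs at most one.

If $[j_0,t^*]$ contains $k$ contacts, then $f$ has at least $k-1$ zeros in $[j_0,t^*)$. To see this, proceed leftwards from $t^*$. If the count would fall short at the next contact, then $f$ has the wrong sign just to its right, and so vanishes at it. Summing over cells gives
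$$V(t^*)\le V(j_0)+b(t^*)-b(j_0)-k+1. \tag{3.3}$$

By (3.1), $V(t^*)$ is odd. Suppose that $x_f$ vanishes at some integer, and let $\alpha<t^*$ be the last one. All entries of $x_f(\alpha+1)$ have the sign of the preceding input, so $V(\alpha+1)\le b(\alpha+1)-b(\alpha)$. With $j_0=\alpha+1$, (3.3) gives
$$V(t^*)\le\lambda(t^*)-\lambda(\alpha)+1\le0,$$
which is impossible. Hence we may take $j_0=0$. Since $V(0)\le n\le c$, we obtain $V(t^*)\le\lambda(t^*)+1=2$. This proves (3.2).

**Step 3: reflection.** Suppose that $t^*\le T/2$. Then $y(2t^*-\cdot)$ is admissible on $[0,t^*]$, so $f=y+y(2t^*-\cdot)$ conforms. But $f'(t^*)=f'''(t^*)=0$, and both are state components because $n\ge4$. Hence $V(t^*)\ge2$, contradicting (3.2). Therefore $t^*>T/2$.

If an admissible $g$ starting at $x_y(0)$ vanished from some time $k\le T/2$ on, then $y-g$ would conform and have zero initial state. This contradicts (3.2), so $x_y(0)$ is the required state. ∎

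At order three, trapped states are governed by the following motions. The sign $\sigma(t)$ indicates the wall being approached.

**Definition 3.2 (Forced trajectory).** *An admissible trajectory $y$ is forced on an interval if there are signs $\sigma(t)$ such that, on each cell $(t,t+1)$ of the interval,*
$$\sigma(t+1)=\sigma(t)\ \Rightarrow\ u_t=-\sigma(t),\qquad \sigma(t+1)\ne\sigma(t)\ \Rightarrow\ y(t+1)=\sigma(t)M.$$
*In the second case $t+1$ is a turning time.*

A constant input $\pm1$ is admissible only for a bounded time, so turning times recur with bounded gaps.

For $n=3$ we have
$$A=\begin{bmatrix}1&1&1/2\\0&1&1\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/6\\1/2\\1\end{bmatrix}.$$
If $x\in\mathcal X$ and $x^+=Ax+Bu$ has $x_1^+=-M$, direct computation gives
$$Rx-x^+=(d,\ 2d-u/6,\ -u),\qquad d=x_1+M\ge0. \tag{3.4}$$

**Lemma 3.3 (Rigidity).** *Let $n=3$. Let $y$ be forced and $g$ admissible on $[t_0,\infty)$. If $\sigma(t_0)(x_g(t_0)-x_y(t_0))\ge0$, then $g=y$ on $[t_0,\infty)$. In particular, $x_y(t_0)$ is trapped.*

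*Proof.* Let $z=\sigma(t)(x_g(t)-x_y(t))\ge0$, and let $z^+$ be its next value. Put $v=\sigma(t)(g'''-y''')$ on the cell $(t,t+1)$.

If $t+1$ is not a turning time, then $v\ge0$ and $z^+=Az+Bv\ge z$. Otherwise $z^+=-(Az+Bv)$, and $z_1^+\ge0$ because $g$ is admissible. Eliminating $v$ gives
$$z_2^+=3z_1^++3z_1+2z_2+\tfrac12z_3,\qquad z_3^+=6z_1^++6z_1+6z_2+2z_3.$$
Thus $z$ stays nonnegative, and $\|z\|_1$ never decreases and at least doubles at each turning time. Since $C_\infty$ is bounded, $z\equiv0$.

In particular, $y$ is the only infinite admissible trajectory from $x_y(t_0)$, and it touches both walls infinitely often. ∎

Define the *resonance set*
$$\mathcal R=\bigcup_{\ell\ge1}\left(\big[(\ell-1)^2(\ell+2),\ \ell^3\big]\cup\Big\{\frac{2\ell^3(\ell+2)}{2\ell+1}\Big\}\right). \tag{3.5}$$
It begins with $[0,1]\cup\{2\}\cup[4,8]\cup\{64/5\}\cup[20,27]$.

**Lemma 3.4 (Resonances).** *For $n=3$, a trajectory forced on all of $\mathbb R$ exists if and only if $24M\in\mathcal R$.*

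*Proof.* **Sufficiency.** Let $E(s)=\ell^3/24-\ell s^2/4+s^3/6$ on $[0,\ell]$, extended by $E(s+\ell)=-E(s)$. This $C^2$ function is even and decreases on $[0,\ell]$. For $0\le\beta\le1/2$ put
$$y=(1-\beta)E+\beta E(\cdot+1),\qquad\text{so that}\quad 24\,y(0)=\ell^3-\beta(6\ell-4). \tag{3.6}$$
The samples $y(0),\dots,y(\ell-1)$ decrease, and $y(\ell-1)\ge-y(0)$ because $\beta\le1/2$. The input equals $1$ on $(0,\ell-1)$. So $y$ is forced for $M=y(0)$, with turning times $\ell\mathbb Z$. This gives the intervals in (3.5).

For the isolated values, put
$$y(s)=M-\frac{\ell(\ell+1)}{2\ell+1}\,\frac{s^2}2+\frac{s^3}6\qquad\text{on }[0,\ell], \tag{3.7}$$
and continue with $u_\ell=0$. The quadratic coefficient is the unique one for which $y'(\ell+\frac12)=0$. Hence $y$ extends to a trajectory that is even about both $0$ and $\ell+\frac12$. It decreases on $[0,\ell]$, and $y(\ell)=y(\ell+1)=-M$ exactly when $24M=2\ell^3(\ell+2)/(2\ell+1)$. It is then forced, with turning times $0$ and $\ell+1$ modulo $2\ell+1$.

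**Necessity.** Let $y$ be forced on $\mathbb R$. We first show that
$$\sigma(t)u_t\le0\quad\text{for all }t. \tag{3.8}$$
Only a turning time $t+1$ needs attention, and by symmetry we may take $\sigma(t)=-1$. If $u_t<0$, then (3.4) shows that $g=y(2t+1-\cdot)$ has $x_g(t+1)-x_y(t+1)$ nonnegative and nonzero. This contradicts Lemma 3.3.

*Case 1: some gap between turning times, of length $\ell$, is followed by a longer one.* Place their common endpoint at $0$, with $y(0)=M$. Then $y(-\ell)=-M$, $\sigma(\ell)=-1$, and $y'''=1$ on $(0,\ell)$.

The function $w(s)=y(s)-y(-s)$ has $w(0)=w''(0)=0$ and $w'''\ge0$ on $(0,\ell)$. It is therefore convex there. Since $w(\ell)=y(\ell)+M\ge0$, we get $x_w(\ell)\ge0$. Lemma 3.3, with $g=y(-\cdot)$, gives $w=0$ on $[\ell,\infty)$. Monotonicity of $w''$ then gives $w=0$ on $[0,\ell]$.

So $y$ is even, $y(\ell)=-M$, and $u_\ell=-u_{-\ell-1}$. Both inputs are nonnegative by (3.8), so $u_\ell=0$. Thus $\ell+1$ is a turning time and $y(\ell+1)=-M$. It follows that $y'(0)=y'(\ell+\frac12)=0$. Hence $y$ is given by (3.7), and $24M$ is an isolated value in (3.5).

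*Case 2: the gaps never increase.* They equal a constant $\ell$ from some turning time $t_0$ on, and we may take $y(t_0)=M$. A subsequence of the averages
$$\frac1k\sum_{j<k}(-1)^jy(t_0+j\ell+\cdot)$$
converges to a trajectory $f$ with $f(s+\ell)=-f(s)$ and $f(0)=M$. Its input is $1$ on $(0,\ell-1)$. By (3.8), it is $1-2\beta$ on the next cell, for some $\beta\in[0,\frac12]$.

The difference between $f$ and the trajectory (3.6) is an antiperiodic polynomial, hence zero. So $24M$ lies in one of the intervals. ∎

It remains to show that there are no other obstructions at low order.

**Lemma 3.5 (Trapped states produce forced trajectories).** *For $n=2$ there is no trapped state. For $n=3$, if there is a trapped state, then there is a trajectory forced on $\mathbb R$.*

*Proof.* **Step 1: propagation of normals.** Put $P_0=\mathbb R^n$ and $P_{k+1}=A^{-1}(C_k-B\mathcal U)$. These decreasing polyhedra are neighborhoods of the origin, and $C_k=P_k\cap\mathcal X$.

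Let $p\in N_{P_{k+1}}(x)$ and $x^+=Ax+Bu\in C_k$, with $u\in\mathcal U$. Then $q=A^{-\top}p$ is normal to $C_k$ at $x^+$, and $u$ minimizes $q^\top Bu$ over $\mathcal U$. Hence
$$q=p^++\mu\mathbf e_1,\qquad p^+\in N_{P_k}(x^+),\qquad \mu x_1^+=|\mu|M,\qquad q^\top Bu=-|q^\top B|. \tag{3.9}$$

**Step 2: signs of normals.** We claim that if $x,Rx\in C_k$, then the entries of any nonzero $p\in N_{P_k}(x)$ have a common strict sign $\sigma$. This is vacuous for $k=0$.

Let $x,Rx\in C_{k+1}$ and use (3.9). Reflecting the step shows that $Rx^+\in C_k$, so the induction hypothesis applies to $p^+$. Up to negation there are three cases.

(a) *$p^+=0$.* Then $p=\mu A^\top\mathbf e_1$ has sign $\sigma=\operatorname{sgn}\mu$. Both $u=-\sigma$ and $x_1^+=\sigma M$ hold.

(b) *$p^+>0$ and $\mu\ge0$.* Then $p>0$ and $u=-1$.

(c) *$p^+>0$ and $\mu<0$.* Then $x_1^+=-M$.

For $n=2$, a positive normal at such a point is impossible, since $-Rx^+\in P_k$ and $-Rx^+-x^+=2M\mathbf e_1$.

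For $n=3$, the inequality $(p^+)^\top(Rx-x^+)\le0$ and (3.4) give $u\ge0$. So $q^\top B\le0$, that is, $q_1\le-3q_2-6q_3$ with $q_2,q_3>0$. Therefore
$$p=(q_1,\ q_1+q_2,\ q_1/2+q_2+q_3)<0.$$

This proves the claim. The cases also show that the signs of successive normals obey Definition 3.2, and that any sign may follow case (a). For $n=2$ the sign never changes, because the argument in (c) excludes a normal of sign $\sigma$ at a point with $x_1=-\sigma M$.

**Step 3: long forced segments.** Assume that a trapped state exists.

Suppose first that $P_{k+1}\ne P_k$ for every $k$. On a segment from the origin to a point of $P_k\setminus P_{k+1}$, choose $x(0)\in\partial P_{k+1}\cap\operatorname{int}P_k$. Take a trajectory from $x(0)$, with inputs in $\mathcal U$, that is admissible on $[1,k+1]$. Propagate a nonzero normal by (3.9), obtaining $p(t)\in N_{P_{k+1-t}}(x(t))$.

If $p(j)=0$ for some $j\le k$, then every trajectory $(\tilde x,\tilde u)$ satisfies
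$$p(0)^\top\tilde x(0)=\sum_{t=1}^j\big(\mu_t\tilde x_1(t)-q(t)^\top B\tilde u_{t-1}\big).$$
By (3.9), our trajectory maximizes every term under the constraints. Thus $p(0)$ would be normal to $P_j\supseteq P_k$ at an interior point, which is impossible. So $p(t)\ne0$ for $t\le k$.

For $t\ge k/2+1$ we have $Rx(t)\in C_{t-1}\subseteq C_{k+1-t}$. By Step 2, the trajectory is forced on $[k/2+1,k]$.

Suppose instead that $P_{k+1}=P_k=:P$ for some $k$, so that $C_\infty=C_k$. Follow an infinite admissible trajectory from a trapped state. All its states are trapped. None is interior to $P$, since $\rho x\in P$ with $\rho>1$ gives $x$ a successor in $\rho^{-1}C_\infty\subseteq S_\infty$. For $t\ge k$ we have $Rx(t)\in C_\infty$. Propagate a nonzero normal, and choose a new one whenever it vanishes. By Step 2, the trajectory is forced on $[k,\infty)$.

In both cases there are arbitrarily long forced segments. For $n=2$ their input is a constant $\pm1$, a contradiction. For $n=3$, center them at time $0$ and take a diagonal subsequence of the states and signs. The limit is forced on $\mathbb R$. ∎

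### 3.2. Integrator chains: main theorem

**Theorem 3.6 (Classification).** *Consider the zero-order-hold chain of $n$ integrators with constraints (2.2), for any $M>0$.*

(i) *For $n\le2$ the layers terminate.*

(ii) *For $n=3$ they terminate if and only if $24M\notin\mathcal R$.*

(iii) *For $n\ge4$ they do not terminate.*

*When they terminate, $S_k=C_\infty$ for some $k$. Otherwise there is a trapped state and $S_\infty$ is not closed.*

*Proof.* For $n=1$, $\mathcal X_s=\mathcal X$. The cases $n=2,3$ follow from Lemmas 2.5 and 3.3–3.5.

For $n\ge4$, the states provided by Lemma 3.1 have a limit point $x\in C_\infty$ as $T\to\infty$. If $x\in S_k^0$, then Lemma 2.4(iii) puts infinitely many of them in $S^0_{k+n}$, a contradiction. So $x$ is trapped. The last assertions follow from Lemmas 2.4 and 2.5. ∎

**Remark 3.7.** *In a non-terminating case with rational $M$, the least $k$ for which $S_k$ is within Hausdorff distance $\varepsilon$ of $S_\infty$ is $\Theta(\log(1/\varepsilon))$. The upper bound is Lemma 2.4(i). For the lower bound, $S_k$ is a projection of a polytope in $O(k)$ variables, defined by integer rows of bounded norm. By Cramer's rule and Hadamard's inequality, its vertices have bit size $O(k)$. Since $n$ is fixed, so do its facets. As $S_{k+1}\ne S_k$, some vertex of $S_{k+1}$ is at distance at least $2^{-O(k)}$ from $S_k$.*

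### 3.3. General plants: preliminaries

Fix $r\ge4$. Let $\mathcal E\in C^{r-1}$ be the Euler spline, defined by $\mathcal E(s+1)=-\mathcal E(s)$ and $\mathcal E^{(r)}=1$ on $(0,1)$. The maximum $\gamma$ of $|\mathcal E|$ is attained exactly on $\omega+\mathbb Z$, where $\omega=0$ for odd $r$ and $\omega=\frac12$ for even $r$. Put $\chi=\operatorname{sgn}\mathcal E(\omega)$.

For $\zeta\ne0$, the splines of degree $r-1$ with integer knots that satisfy $f(s+1)=\zeta f(s)$ are the multiples of
$$\Phi_\zeta(s)=\sum_{j\in\mathbb Z}\zeta^jQ_r(s-j).$$
In particular, $\mathcal E'$ is a multiple of $\Phi_{-1}$. We use two classical facts [5, 9]; see also the account of Euler–Frobenius polynomials in [12].

* **(F1)** For real $s$, the zeros of $\zeta\mapsto\Phi_\zeta(s)$ in $\mathbb C\setminus\{0\}$ are negative and simple. There are $r-2$ if $s\in\mathbb Z$, and $r-1$ otherwise. If $2s\in\mathbb Z$, the zero set is invariant under $\zeta\mapsto1/\zeta$.
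* **(F2)** For $\zeta<0$, $\Phi_\zeta$ has exactly one zero in $[0,1)$, and it is simple.

Set
$$\varphi_\zeta=(-1)^{r-1}\chi\,(1-1/\zeta)^{-r}\,\Phi_\zeta(\cdot-\omega).$$
With this normalization, $(-1)^{r-1}\varphi_\zeta^{(r-1)}$ jumps by $\chi\zeta^i$ at $\omega+i$.

**Lemma 3.8 (A decaying multiplier).** *There is $\theta^*\in(-1,0)$ such that $\varphi_{\theta^*}(0)=0$ and $\varphi_{\theta^*}>0$ on $(0,1)$.*

*Proof.* Since $\mathcal E'(\omega)=0$ and $2\omega\in\mathbb Z$, the zeros of $\varphi_{-1}$ are the integers. Integrating $\varphi_{-1}\mathcal E^{(r)}$ by parts over one period gives $\int_0^1\varphi_{-1}=-\gamma$. Hence $\varphi_{-1}'(0)<0$.

By (F2), the zero at $0$ continues to a smooth curve $s(\zeta)$, $\zeta<0$, along which $\varphi_\zeta'<0$. The zeros of $\varphi_\zeta$ are $s(\zeta)+\mathbb Z$. Simplicity in (F1) makes $s(\zeta)$ strictly monotone.

Since $r\ge4$, the function $\zeta\mapsto\Phi_\zeta(\omega)$ has at least three zeros, and so has one in $(-1,0)$. Let $\theta^*$ be the smallest zero in that interval. Then $s(\theta^*)=\pm1$. A unit shift reverses signs, so $\varphi_{\theta^*}'(0)>0$. ∎

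The next lemma is a standard fixed-point form of shadowing.

**Lemma 3.9 (Persistence).** *Let $\Gamma(z,z^+)\in\mathbb R^k$, with $z,z^+\in\mathbb R^k$, vanish and be differentiable at $(z^*,z^*)$. Assume that $\partial_1\Gamma+\zeta\partial_2\Gamma$ is invertible there for all $|\zeta|=1$. For every sufficiently small $\rho>0$ there is $\varepsilon>0$ with the following property.*

*Give $\mathcal K=\{(z_i)_{i\in\mathbb Z}:\|z_i-z^*\|\le\rho\}$ the product topology. Let $\mathcal D$ be a nonempty compact convex subset of a locally convex space. If $\Gamma_i:\mathcal K\times\mathcal D\to\mathbb R^k$ and $\Psi:\mathcal K\times\mathcal D\to\mathcal D$ are continuous and*
$$\|\Gamma_i(z,d)-\Gamma(z_i,z_{i+1})\|\le\varepsilon$$
*everywhere, then some $(z,d)$ satisfies $\Psi(z,d)=d$ and $\Gamma_i(z,d)=0$ for all $i$.*

*Proof.* The operator $(\mathcal Lw)_i=\partial_1\Gamma w_i+\partial_2\Gamma w_{i+1}$ is invertible on $\ell^\infty$. Its inverse is a convolution with an exponentially decaying kernel, so it is continuous for the product topology on bounded sets. Consider the map
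$$(z,d)\mapsto\big(z-\mathcal L^{-1}(\Gamma_i(z,d))_i,\ \Psi(z,d)\big).$$
Its first component is within $\|\mathcal L^{-1}\|(o(\rho)+\varepsilon)\le\rho$ of the constant sequence $z^*$. The Schauder–Tychonoff theorem gives a fixed point. ∎

### 3.4. General plants: main theorem

A continuous-time linear plant with scalar input, scalar output and relative degree $r$ has the normal form
$$y^{(r)}=\kappa u+a^\top\xi+b^\top\eta,\qquad\dot\eta=Z\eta+vy,\qquad \xi=(y,\dots,y^{(r-1)}), \tag{3.10}$$
with $\kappa\ne0$ and state $x=(\xi,\eta)$. Its zeros are the eigenvalues of $Z$.

**Theorem 3.10 (Relative degree at least four).** *Let (3.10) be controllable, with $r\ge4$ and no zero on the imaginary axis. Fix $\bar u>0$ and a compact convex neighborhood $\mathcal X_0$ of the origin. There is $\delta>0$ such that, whenever*
$$0<\bar y\le\delta\qquad\text{and}\qquad0<h\le(\delta\bar y)^{1/r},$$
*the zero-order-hold model with $\mathcal U=[-\bar u,\bar u]$ and $\mathcal X=\mathcal X_0\cap\{|y|\le\bar y\}$ has a trapped state. Consequently its layers do not terminate.*

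*Proof.* Normalize $\kappa=\bar u=1$ and define $\Lambda$ by $\bar y=\gamma\Lambda^r$. Measure time in units of $\Lambda$, and $y,\eta$ in units of $\Lambda^r$. The output bound becomes $\gamma$, the sampling period becomes $\tau=h/\Lambda$, and
$$y^{(r)}=u+d,\qquad d=\Lambda(a_\Lambda^\top\xi+b_\Lambda^\top\eta),\qquad\dot\eta=\Lambda(Z\eta+vy), \tag{3.11}$$
with $a_\Lambda,b_\Lambda$ bounded. Equivalently, $\dot x=F_\Lambda x+\mathbf e_ru$, where $F_\Lambda=\operatorname{diag}(J,0)+O(\Lambda)$ and $J$ is the shift matrix. Both $\Lambda$ and $\tau$ tend to zero with $\delta$.

We apply Lemma 3.9 twice. The radius and tolerance for Step 2 are fixed first, then those for Step 1, and finally $\delta$.

**Step 1: an admissible oscillation.** The unknowns are $z_i=(X_i,\ell_i)$, near $z^*=(\xi_{\mathcal E}(-\frac14),1)$, and $d\in\mathcal D$. Here $\mathcal D$ is the ball of radius $K\Lambda$ in $L^\infty(\mathbb R)$, with the weak* topology.

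Put $s_0=0$ and $s_{i+1}=s_i+\ell_i$. Let $u$ be the cellwise average of the square wave equal to $(-1)^i$ on $(s_i,s_{i+1})$. On the window $W_i=[s_i-\frac14,s_{i+1}-\frac14)$, solve $y^{(r)}=u+d$ from the state $(-1)^iX_i$. Define
$$\Gamma_i=\Big(X_{i+1}+(-1)^i\xi(\text{end of }W_i),\quad\max_t\chi(-1)^iy(t)-\gamma\Big),$$
where $t$ ranges over the sampling instants within $\frac18$ of $s_i+\omega$. For small $\rho,\Lambda,\tau$, the maximizers lie within $\frac1{16}$ of $s_i+\omega$, so $\Gamma_i$ is continuous.

Since $Z$ has no imaginary eigenvalue, the last equation of (3.11) has a unique bounded solution $\eta$. It is the convolution of $y$ with a kernel whose $L^1$ norm does not depend on $\Lambda$. Put $\Psi=\Lambda(a_\Lambda^\top\xi+b_\Lambda^\top\eta)$. For a fixed large $K$ and small $\Lambda$, $\Psi$ maps into $\mathcal D$. It is continuous, because convergence of $(z,d)$ implies bounded convergence of $(\xi,\eta)$ almost everywhere.

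As $\Lambda,\tau\to0$, the $\Gamma_i$ converge uniformly to
$$\Gamma=\Big(X^++\xi_Y(\ell-\tfrac14),\quad\max_{|s-\omega|\le1/8}\chi Y(s)-\gamma\Big),$$
where $Y^{(r)}=\operatorname{sgn}s$ and $\xi_Y(-\frac14)=X$. This map vanishes at $(z^*,z^*)$. It is differentiable there because the maximizer $\omega$ is unique.

A kernel vector of $\partial_1\Gamma+\zeta\partial_2\Gamma$, with $|\zeta|=1$, consists of a polynomial $w$ of degree less than $r$ and a scalar $l$ such that
$$w(\omega)=0,\qquad \xi_w(\tfrac34)+\zeta\,\xi_w(-\tfrac14)+l\,\xi_{\mathcal E'}(\tfrac34)=0.$$

* If $\zeta\ne1$, then $w+l\mathcal E'/(1-\zeta)$ extends from $[-\frac14,\frac34]$ to a multiple of $\Phi_{-\zeta}$ that vanishes at $\omega$. By (F1) it is zero. Since $\mathcal E'$ has a knot at $0$, we get $l=0$ and $w=0$.
* If $\zeta=1$, then $l$ determines $w$, because $I+e^J$ is invertible. Differentiating the family $\ell^r\mathcal E(s/\ell)$ at $\ell=1$ shows that $w=l(r\mathcal E-s\mathcal E')$. Then $0=w(\omega)=lr\chi\gamma$, so again $l=0$ and $w=0$.

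Lemma 3.9 now gives a bounded solution of (3.11) on $\mathbb R$. It satisfies $|y|\le\gamma$ at all sampling instants, since $|\mathcal E|$ is bounded away from $\gamma$ outside neighborhoods of its peaks. In the original units its state is $O(\Lambda)$, so it stays in $\mathcal X_0$. There are sampling instants $t_i$ with
$$y(t_i)=\chi(-1)^i\gamma,$$
and $\sup_i|t_i-s_i-\omega|$ and $\sup_i|\ell_i-1|$ can be made as small as we wish.

**Step 2: a multiplier.** Keep this solution fixed. We seek $p$ satisfying $\dot p=-F_\Lambda^\top p$, except for jumps $\chi\nu_i\mathbf e_1$ at the times $t_i$. We require $\varphi=\mathbf e_r^\top p$ to have mean zero on each *switching cell*, meaning the half-open cell that contains some $s_i$.

Write $\nu_0=1$, $\nu_{i+1}=\theta_i\nu_i$ and $p(s_i-\frac14)=\nu_i\psi_i$. The unknowns are $z_i=(\psi_i,\theta_i)$. The equations, divided by $\nu_i$, express continuity at the end of $W_i$ and the mean condition. They are uniformly close to
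$$\Gamma=(\theta\psi^+-\mathsf A\psi-\mathsf b,\ \mathsf c^\top\psi).$$
Here $\mathsf A=\exp(-F_0^\top)$ is unipotent, $\mathsf b$ is the effect of the jump $\chi\mathbf e_1$ at $\omega$, and $\mathsf c^\top\psi=\varphi(0)$.

For $F_0$ we have $p_1=(-1)^{r-1}\varphi^{(r-1)}$. Therefore
$$H(\zeta):=\mathsf c^\top(\zeta I-\mathsf A)^{-1}\mathsf b=\varphi_\zeta(0).$$
So $\Gamma$ vanishes at $\theta=\theta^*$ and $\psi=\psi^+=(\theta^*I-\mathsf A)^{-1}\mathsf b$. The invertibility condition of Lemma 3.9 reduces to
$$\mathsf c^\top(\zeta\theta^*I-\mathsf A)^{-1}(\theta^*I-\mathsf A)^{-1}\mathsf b\ne0\qquad\text{for }|\zeta|=1.$$
This expression is minus the divided difference of $H$ at $\theta^*$ and $\zeta\theta^*$. It is nonzero because, by (F1), $\theta^*$ is a simple zero of $H$ and the only zero of that modulus.

Lemma 3.9, with $\mathcal D$ a single point, provides $p$. The $\theta_i$ are close to $\theta^*$, so the $\nu_i$ alternate in sign and $p$ decays exponentially.

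On $W_i$, the function $\varphi/\nu_i$ and its derivative are uniformly close to those of $\varphi_{\theta^*}(\cdot-s_i)$. Hence $\varphi$ has exactly one zero in $W_i$, and the mean condition places it in the switching cell. By Lemma 3.8, $u=\operatorname{sgn}\varphi$ on every other cell.

**Step 3: the oscillation cannot be left.** Let $(\tilde x,\tilde u)$ be an infinite admissible trajectory with $\tilde x(0)=x(0)$. It is bounded, so $p^\top(x-\tilde x)\to0$. Integrating the derivative of this product and adding its jumps gives
$$0=\int_0^\infty\varphi\,(u-\tilde u)\,dt+\sum_{t_i>0}\chi\nu_i\big(y(t_i)-\tilde y(t_i)\big).$$
Switching cells contribute zero, and all other terms are nonnegative. Hence $\tilde y(t_i)=\chi(-1)^i\gamma$ for all $t_i>0$. So no admissible trajectory from $x(0)$ comes to rest, and $x(0)$ is trapped.

The sampled pair is controllable for small $h$, so Lemma 2.4(ii) applies. ∎

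**Remark 3.11.** *The bound $r\ge4$ cannot be lowered. By Theorem 3.6, chains of order at most three have terminating layers for arbitrarily large $M$, since $\mathcal R$ has density zero. With $M$ fixed and $\bar y\to0$, their set $C_\infty$ eventually lies inside $\mathcal X_0$.*

## 4. Illustrative Example

The linearized quadrotor of [1] splits into independent channels, and its controllable sets are the products of those of the channels. One horizontal channel is $y^{(4)}=u$, with
$$|y|\le6,\quad|y'|\le5,\quad|y''|\le9.81\,\pi/4,\quad|y'''|\le29.43,\quad|u|\le\bar u=4.905,$$
and $h=0.2$ s. We assume zero-order hold. Either of the following changes makes the number of layers infinite.

### 4.1. A narrower room

Replace the position bound by any $\bar y\in(0,4.4]$. By Theorem 3.6, the problem with only position and input bounds has a trapped state. The trapped set is compact, so a limit of time shifts gives an admissible trajectory on $\mathbb R$ whose sampled states are all trapped.

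Write $\|y\|_\infty=5\bar u\Lambda^4/384$. Kolmogorov's inequalities [4] state that
$$\|y'\|_\infty\le\bar u\Lambda^3/24,\qquad\|y''\|_\infty\le\bar u\Lambda^2/8,\qquad\|y'''\|_\infty\le\bar u\Lambda/2.$$
Linear interpolation between samples gives $\|y\|_\infty\le\bar y+h^2\|y''\|_\infty/8$, which forces $\Lambda<2.9$. Hence $|y'|<4.99$, $|y''|<5.2$ and $|y'''|<7.2$. The trajectory respects all the constraints, so its states remain trapped for the full problem.

### 4.2. A slightly faster clock

Keep all the constraints and take $h=0.194$ s. The velocity obeys a triple integrator with
$$24M=\frac{24\cdot5}{4.905\cdot0.194^3}\approx3350.7\in[3332,3375].$$
This is the interval of (3.5) with $\ell=15$. Take the trajectory (3.6) as the velocity and its antiperiodic primitive as the position. The position is a convex combination of two Euler splines of half-period $2.91$ s, so $|y|<4.6$, $|y''|<5.2$ and $|y'''|<7.2$.

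This flight is admissible. By Lemma 3.3, once the model is on it, no admissible input can bring it to hover.

For $h=0.2$ s one has $24M\approx3058\notin\mathcal R$. Our results therefore do not contradict the count reported in [1] for its exact data.

## 5. Conclusions

Using the whole equilibrium set as the target does not guarantee finitely many layers, because of oscillations that can be sustained but not left. For sampled integrator chains with symmetric position and input bounds, these are absent up to order two, occur exactly on the set (3.5) at order three, and always occur from order four. They also occur for controllable single-input single-output plants of relative degree at least four without imaginary-axis zeros, under a tight output bound and fast sampling. In these cases $S_\infty$ is not closed, so no finite family of closed feasible sets represents it exactly. A classification with active bounds on the intermediate derivatives is not obtained here.
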